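# Minimizing Geodesics in the Quotient Geometry of Correlation Matrices: Exact Ranks and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the ranks of minimizing geodesics in Chen's orbit space of $m\times m$ correlation matrices of rank at most $k$, where $2\le k\le m$. For endpoints of ranks $p$ and $q$, the possible interior ranks are exactly the integers $r$ with $\max\{p,q\}\le r\le\min\{k,p+q\}$. For $k=m$, we show that the distance is the value of a convex program, and we classify all minimizing geodesics. The least rank of a geodesic between two given matrices then satisfies $(r-p)(r-q)\le m-1$, and there is no further restriction. Consequently, for $\ell\le k_1<k_2\le m$, the distances with parameters $k_1$ and $k_2$ agree on matrices of rank at most $\ell$ if and only if $k_1\ge\ell+\min\{\ell,\lfloor\sqrt{m-1}\rfloor\}$. We also prove that logarithms on the principal stratum are always unique if and only if $k=m$. In that case the exponential map is a diffeomorphism from an explicit convex set onto the stratum, the injectivity radius at a point is its distance to the singular matrices, and every positively weighted finite sample containing an invertible matrix has a unique Fréchet mean.

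## 1. Introduction

A correlation matrix is the Gram matrix of a family of unit vectors. Such matrices are basic data in brain connectivity studies and in finance, and they are often singular. To interpolate or average them, one needs a distance that allows singular matrices, together with a description of its shortest paths.

For covariance matrices, the Bures–Wasserstein distance [4, 9] meets both needs. Massart and Absil [8] computed the logarithms and the injectivity radius on each fixed-rank stratum. Thanwerdas and Pennec [13] parametrized the minimizing geodesics between matrices of arbitrary ranks by a ball for the spectral norm. These results rest on the closed-form solution of the orthogonal Procrustes problem.

For correlation matrices, many geometries require full rank; see [12]. Chen [6] studied one that does not. He identified the set $\mathrm{Corr}(m,[k])$ of correlation matrices of rank at most $k$ with the quotient of a product of spheres by $\mathcal O(k)$. We write $d_k$ for the quotient distance. His main result on geodesics [6, Proposition 4.2] states that a minimizing geodesic between matrices of ranks $p$ and $q$ has a constant interior rank $r\ge\max\{p,q\}$. He also showed that $d_{k_1}\ne d_{k_2}$ on $\mathrm{Corr}(m,[k_1])$ when $k_1<k_2\le m$, and recommended $k=m$ as the default. The underlying alignment problem is nonconvex, and the uniqueness of logarithms and of Fréchet means was left open.

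Recently, Bisson, Loiseaux and Pennec [5] computed the curvature, holonomy and volume measures of the strata. They also proved that $d_{k_1}$ is the length metric induced by $d_{k_2}$ for $2\le k_1<k_2$, and that $d_{k_1}-d_{k_2}\le(\pi/3-1)d_{k_2}^3$ for matrices of rank $k_1$ with $d_{k_2}\le1$. To our knowledge, the possible ranks of minimizing geodesics, their number, and the values of $k$ for which the distances coincide have not been determined.

In this paper, we study these questions through the cross-correlation matrix of two aligned factors, which we call a coupling. The alignment cost is convex in the coupling, so the only nonconvex constraint is a rank bound. The key observation is that the gradient of the cost is an invertible diagonal matrix. This forces every minimizer of the relaxed problem to be realizable in $\mathbb R^m$.

Our first contribution is a classification of minimizing geodesics. For $2\le k\le m$, they correspond bijectively to the minimizers of the rank-constrained problem, and the interior rank can be read from the coupling (Theorem 3.2). For $k=m$, the rank constraint can be dropped (Theorem 4.1), and the geodesics are parametrized by an affine section of a spectral-norm ball (Theorem 4.2). This is the counterpart of the classification in [13].

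Our second contribution is to replace the inequality $r\ge\max\{p,q\}$ by an exact answer (Theorem 4.4). The interior ranks in $\mathrm{Corr}(m,[k])$ fill the range from $\max\{p,q\}$ to $\min\{k,p+q\}$. For $k=m$, the values taken by the least rank of a geodesic between two matrices of ranks $p,q$ are exactly the integers $r$ with
$$
\max\{p,q\}\le r\le\min\{m,p+q\},\qquad (r-p)(r-q)\le m-1. \tag{1.1}
$$
Each such value occurs on an open set of endpoints. This determines when two of the distances $d_k$ agree on $\mathrm{Corr}(m,[\ell])$ (Corollary 4.5). For example, the application in [6] has $m=104$ and matrices of rank $62$. On matrices of that size and rank, $d_{62},\dots,d_{72}$ are pairwise different distances, while $d_{72}=d_{73}=\dots=d_{104}$.

Our third contribution concerns uniqueness. For $k=m$, the exponential map at an invertible matrix is a diffeomorphism from an explicit convex domain onto all invertible correlation matrices (Theorem 5.2). A positively weighted finite sample containing an invertible matrix has a unique Fréchet mean (Theorem 4.6). For every $2\le k<m$, uniqueness of logarithms and of means fails already for two matrices of rank $k$ (Proposition 3.3). Finally, the injectivity radius at a matrix of rank $k$ equals its distance $\rho$ to the lower strata when $k=m$ or $\rho\le1$ (Theorem 5.3).

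Section 2 collects the tools we need. Section 3 treats geodesics for general $k$, and Section 4 treats $k=m$ and the dependence on $k$. Section 5 studies the exponential map, and Section 6 lists remaining questions. The constructions showing that the rank bounds are sharp are in the Appendix.

### 1.1. Notation

Throughout, $m\ge2$. The rows of a matrix $X$ are written $x_i$ and treated as column vectors. We write $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, and $M\succeq0$ means that $M$ is symmetric and positive semidefinite. The symbol $\operatorname{diag}$ extracts the diagonal of a matrix, or builds a diagonal matrix from a list. We also use:

- $\Pi^m\mathbb S^{k-1}$, the set of $m\times k$ matrices with unit rows;
- $\mathrm{Corr}(m,k)$, the set of $m\times m$ correlation matrices of rank exactly $k$;
- $\mathrm{Corr}(m)=\mathrm{Corr}(m,[m])$, always equipped with $d_m$;
- $\nu(U)$, the number of singular values equal to $1$ of a *contraction* $U$, that is, a matrix of spectral norm at most $1$;
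- $f(c)=\arccos^2c$ and $\omega(\theta)=\theta/\sin\theta$.

Functions of $\theta$ are extended to $\theta=0$ by continuity. Matrices with no rows or no columns are allowed. Geodesics have constant speed, possibly zero, and are parametrized by $[0,1]$.

## 2. Preliminary

Section 2.1 recalls the quotient geometry. Section 2.2 rewrites the distance in terms of couplings, and Section 2.3 records the convexity of the cost.

### 2.1. Orbit spaces

For $X,Y\in\Pi^m\mathbb S^{k-1}$, put $d^\Pi(X,Y)^2=\sum_if(\langle x_i,y_i\rangle)$. Each $A\in\mathrm{Corr}(m,[k])$ has a *factor* $X\in\Pi^m\mathbb S^{k-1}$ with $A=XX^\top$, unique up to right multiplication by $\mathcal O(k)$. For any $k\ge1$, define
$$
d_k(XX^\top,YY^\top)=\min_{O\in\mathcal O(k)}d^\Pi(X,YO).
$$
The pair $(X,Y)$ is *registered* if $O=I$ attains the minimum. For $2\le k\le m$, we use the following facts from [6, Sections 2, 3 and 5].

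- The distance $d_k$ induces the Euclidean topology. A minimizing geodesic between registered factors projects to a minimizing geodesic of $\mathrm{Corr}(m,[k])$.
- The map $X\mapsto XX^\top$, restricted to factors of rank $k$, is a Riemannian submersion onto $\mathrm{Corr}(m,k)$. The Riemannian distance on $\mathrm{Corr}(m,k)$ is $d_k$.
- The tangent space at $A=XX^\top$ is identified with the horizontal space
$$
\mathcal H_X=\{V\in\mathbb R^{m\times k}: X^\top V=V^\top X,\ \operatorname{diag}(VX^\top)=0\},
$$
with the Frobenius norm. The geodesic $\mathrm{Exp}_A(tV)$ is the projection of the row-wise spherical geodesic $\mathrm{Exp}^\Pi_X(tV)$, as long as the latter keeps rank $k$.

### 2.2. Couplings

Let $A,B\in\mathrm{Corr}(m)$ have ranks $p,q$. A *coupling* of $A$ and $B$ is a matrix $C$ such that
$$
G(C)=\begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\succeq0 .
$$
Its *joint rank* is $r(C)=\operatorname{rank}G(C)$, its *angles* are $\theta_i=\arccos C_{ii}$, and its *cost* is $F(C)=\sum_i\theta_i^2$. When all angles are less than $\pi$, its *weight matrix* is $D=\operatorname{diag}(\omega(\theta_i))$.

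Factoring $G(C)$ shows that $r(C)\le k$ if and only if $C=XY^\top$ for some factors $X,Y\in\Pi^m\mathbb S^{k-1}$ of $A,B$. We call $(X,Y)$ a *realization* of $C$. Hence, for $k\ge\max\{p,q\}$,
$$
d_k(A,B)^2=\min\{F(C): C\text{ is a coupling},\ r(C)\le k\}. \tag{2.1}
$$
Minimizers of (2.1) are called *$k$-optimal*. Their realizations with $k$ columns are the registered pairs. Minimizers of $F$ over all couplings are called *optimal*.

We fix factorizations $A=\bar X\bar X^\top$ and $B=\bar Y\bar Y^\top$ with $\bar X\in\mathbb R^{m\times p}$ and $\bar Y\in\mathbb R^{m\times q}$. The next two lemmas are standard in the Bures–Wasserstein setting [9, 13].

**Lemma 2.1.** *If $A=XX^\top$ and $B=YY^\top$, the couplings are the matrices $XUY^\top$ with $U$ a contraction. For the factors $\bar X,\bar Y$, the contraction is unique and $r(\bar XU\bar Y^\top)=p+q-\nu(U)$.*

*Proof.* If $G(C)\succeq0$, then $\ker A\subseteq\ker C^\top$ and $\ker B\subseteq\ker C$. Thus $C=\bar XU\bar Y^\top$ for a unique $U$. For any $C$ of this form,
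$$
G(C)=(\bar X\oplus\bar Y)\begin{pmatrix}I_p&U\\U^\top&I_q\end{pmatrix}(\bar X\oplus\bar Y)^\top ,
$$
and $\bar X\oplus\bar Y$ is injective. The middle matrix has eigenvalues $1\pm\sigma_j(U)$, and its remaining eigenvalues are $1$. This proves the claims for $\bar X,\bar Y$. General factors have the form $X=\bar XE$ and $Y=\bar YE'$, where $E,E'$ have orthonormal rows, and $U\mapsto EUE'^\top$ maps the contractions onto the contractions. ∎

**Lemma 2.2.** *Let $M=P_1\Sigma Q_1^\top$ be a singular value decomposition with $\Sigma$ positive diagonal, and let $(P_1\ P_0)$ and $(Q_1\ Q_0)$ be orthogonal. The contractions maximizing $\langle M,U\rangle$ are the matrices $P_1Q_1^\top+P_0RQ_0^\top$ with $R$ a contraction. If $M$ is square, $I$ is a maximizer if and only if $M\succeq0$.*

*Proof.* We have $\langle M,U\rangle=\sum_j\Sigma_{jj}(P_1^\top UQ_1)_{jj}\le\operatorname{tr}\Sigma$, with equality exactly when these diagonal entries all equal $1$. An entry $1$ in a contraction forces the rest of its row and column to vanish. This gives the first claim. The identity is a maximizer exactly when $P_1=Q_1$, which means $M\succeq0$. ∎

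### 2.3. The cost function

The classical series for $\arcsin^2$ gives
$$
f(c)=\sum_{n\ge1}\frac{2^{n+1}(1-c)^n}{n^2\binom{2n}{n}},\qquad -1\le c\le1 .
$$
Thus $f$ is continuous and strictly convex on $[-1,1]$, and it extends analytically to $(-1,3)$. For $0\le\theta<\pi$,
$$
f'(\cos\theta)=-2\omega(\theta),\qquad f''(\cos\theta)=\frac{2(1-\theta\cot\theta)}{\sin^2\theta}=-(\theta\cot\theta)''. \tag{2.2}
$$
By the series, $f''(\cos\theta)$ increases with $\theta$ and is at least $2/3$. In particular, the even function $\theta\cot\theta$ is concave and decreasing on $[0,\pi)$.

## 3. Metric geometry of $\mathrm{Corr}(m,[k])$

Section 3.1 identifies minimizing geodesics with $k$-optimal couplings and computes their rank. Section 3.2 shows that they need not be unique when $k<m$.

### 3.1. Geodesics

We first exclude antipodal rows.

**Lemma 3.1.** *Let $k\ge2$, and let $(X,Y)$ be a registered pair in $\Pi^m\mathbb S^{k-1}$. Then all angles of $XY^\top$ are less than $\pi$, and $X^\top DY$ is symmetric.*

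*Proof.* For skew-symmetric $\Omega$, the function $h(t)=\sum_if(\langle x_i,e^{t\Omega}y_i\rangle)$ is minimal at $0$. A term with $\theta_i<\pi$ is smooth near $0$. A term with $\theta_i=\pi$ equals $\pi^2-2\pi|t|\,\|\Omega y_i\|+o(t)$. If $\theta_j=\pi$, choose $\Omega$ with $\Omega y_j\ne0$. Then $h(t)+h(-t)<2h(0)$ for small $t\ne0$, a contradiction.

Hence $h$ is smooth near $0$, and $0=h'(0)=-2\langle X^\top DY,\Omega\rangle$ for every skew-symmetric $\Omega$. ∎

A registered pair is therefore joined by exactly one minimizing geodesic of $\Pi^m\mathbb S^{k-1}$, namely
$$
X_t=S_{1-t}X+S_tY,\qquad S_t=\operatorname{diag}\Big(\frac{\sin t\theta_i}{\sin\theta_i}\Big).
$$
Its projection depends only on $C=XY^\top$:
$$
\gamma_C(t)=S_{1-t}AS_{1-t}+S_{1-t}CS_t+S_tC^\top S_{1-t}+S_tBS_t. \tag{3.1}
$$
The next proof uses the fact that shortest paths have no corners. This fact also underlies the convexity property of orbit spaces [2, Lemma 3.5].

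**Theorem 3.2.** *Let $2\le k\le m$ and $A,B\in\mathrm{Corr}(m,[k])$. The map $C\mapsto\gamma_C$ is a bijection from the $k$-optimal couplings onto the minimizing geodesics from $A$ to $B$ in $\mathrm{Corr}(m,[k])$. For each $0<t<1$, the point $\gamma_C(t)$ determines $C$, and*
$$
\operatorname{rank}\gamma_C(t)=r(C).
$$

*Proof.* Put $L=d_k(A,B)$. Each $\gamma_C$ is a minimizing geodesic by Section 2.1.

Conversely, let $\gamma$ be a minimizing geodesic and let $0=t_0<\dots<t_n=1$. Choose factors $W_j$ of $\gamma(t_j)$ successively, so that each pair $(W_j,W_{j+1})$ is registered. Join consecutive factors by minimizing geodesics on $[t_j,t_{j+1}]$. The resulting curve has constant speed and length $L\le d^\Pi(W_0,W_n)$. So it is a minimizing geodesic, and $(W_0,W_n)$ is registered. Thus some $\gamma_C$ agrees with $\gamma$ at $t_0,\dots,t_n$. The $k$-optimal couplings form a compact set on which each map $C\mapsto\gamma_C(t)$ is continuous. By the finite intersection property, some $\gamma_C$ agrees with $\gamma$ everywhere.

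Now fix $0<t<1$. We claim that two registered pairs $(X,Y)$ and $(X',Y')$ of factors of $A,B$ are equal whenever $X_t=X'_t$. Follow the first geodesic until time $t$ and the second afterwards. This curve has constant speed and length $L\le d^\Pi(X,Y')$, so it is a smooth geodesic. The two geodesics thus have the same position and velocity at time $t$, and they coincide.

If $\gamma_C(t)=\gamma_{C'}(t)$, we can rotate a realization of $C'$ so that $X'_t=X_t$. The claim gives $C=C'$.

Finally, suppose $X_tz=0$ for a unit vector $z$, and let $H=I-2zz^\top$. The claim applied to $(X,Y)$ and $(XH,YH)$ gives $Xz=Yz=0$. Hence $\ker X_t=\ker X\cap\ker Y$, which is the rank formula. ∎

### 3.2. Non-uniqueness for $k<m$

The pair used in the proof of [6, Proposition 3.6] has a symmetry that rules out uniqueness.

**Proposition 3.3.** *If $2\le k<m$, there are $A,B\in\mathrm{Corr}(m,k)$ joined by at least two minimizing geodesics of $\mathrm{Corr}(m,k)$. The equally weighted sample $\{A,B\}$ has at least two Fréchet means for $d_k$.*

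*Proof.* Take $x_1=x_2=y_1=-y_2=e_1$. For $i\ge3$, take unit vectors $x_i=y_i$ that span $e_1^\perp\subset\mathbb R^k$. This is possible since $m-2\ge k-1$.

The couplings of joint rank $k$ are the matrices $XOY^\top$ with $O\in\mathcal O(k)$, and different $O$ give different couplings. Replacing $O$ by $O(I-2e_1e_1^\top)$ exchanges the first two angles and preserves the others. So there are at least two $k$-optimal couplings. By Theorem 3.2, their geodesics have rank $k$ and different midpoints. Each midpoint minimizes $d_k(A,\cdot)^2+d_k(B,\cdot)^2$ by the triangle inequality. ∎

## 4. Metric geometry of $\mathrm{Corr}(m)$

We now take $k=m$. Section 4.1 removes the rank constraint from (2.1), and Section 4.2 classifies the minimizing geodesics. Section 4.3 determines their ranks and compares the distances $d_k$. Section 4.4 treats Fréchet means.

### 4.1. Distance

Exact convex relaxations are known for other problems over orthogonal matrices; see [11]. Here exactness comes from the invertibility of $D$.

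**Theorem 4.1.** *Let $A,B\in\mathrm{Corr}(m)$ have ranks $p,q$.*

1. *All optimal couplings have the same angles, and these are less than $\pi$. They therefore share a weight matrix $D_*$.*
2. *A coupling with realization $(X,Y)$, angles less than $\pi$, and weight matrix $D$ is optimal if and only if $X^\top DY\succeq0$.*
3. *Put $s=s(A,B)=\operatorname{rank}(AD_*B)$. Every optimal coupling satisfies $r(C)\le p+q-s\le m$.*

*In particular, the optimal and $m$-optimal couplings are the same, and*
$$
d_m(A,B)^2=\min\Big\{\sum_{i=1}^m\arccos^2C_{ii}\ :\ \begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\succeq0\Big\}. \tag{4.1}
$$

*Proof.* The couplings form a compact convex set and $f$ is strictly convex. So optimal couplings exist and have the same diagonal. They are $2m$-optimal, so Lemma 3.1 completes the proof of the first statement.

Let $X,Y$ be any factors of $A,B$. By Lemma 2.1, minimizing $F$ amounts to minimizing the convex function $U\mapsto F(XUY^\top)$ over contractions. At a point whose angles are less than $\pi$, this function has gradient $-2X^\top DY$ by (2.2). Hence, at such a point,
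$$
XUY^\top\text{ is optimal}\iff U\text{ maximizes }\langle X^\top DY,\cdot\rangle\text{ over contractions}. \tag{4.2}
$$
Taking a realization and $U=I$, we obtain the second statement from Lemma 2.2.

For the third, apply (4.2) to $\bar X,\bar Y$. The matrix $M=\bar X^\top D_*\bar Y$ has rank $s$, because $AD_*B=\bar XM\bar Y^\top$. By Lemma 2.2, every optimal $U$ has $\nu(U)\ge s$. So $r(C)\le p+q-s$ by Lemma 2.1. Since $D_*$ is invertible, $D_*\bar Y$ has rank $q$. Sylvester's rank inequality then gives $s\ge p+q-m$. ∎

The second statement is a certificate for numerical alignment. If the output of a local method, such as the gradient descent in [6], has no antipodal rows and satisfies $X^\top DY\succeq0$, then it is globally optimal and $d_k(A,B)=d_m(A,B)$.

### 4.2. Geodesics

Let $\theta_i$ be the optimal angles, and decompose $M=\bar X^\top D_*\bar Y$ as in Lemma 2.2. For $R\in\mathbb R^{(p-s)\times(q-s)}$, put
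$$
C_R=\bar X\,(P_1Q_1^\top+P_0RQ_0^\top)\,\bar Y^\top ,
$$
and define
$$
\mathcal R(A,B)=\{R\text{ a contraction}: (C_R)_{ii}=\cos\theta_i\text{ for all }i\}.
$$

**Theorem 4.2.** *The set $\mathcal R(A,B)$ is nonempty, compact and convex. The map $R\mapsto\gamma_{C_R}$ is a bijection from $\mathcal R(A,B)$ onto the minimizing geodesics from $A$ to $B$ in $\mathrm{Corr}(m)$, and*
$$
\operatorname{rank}\gamma_{C_R}(t)=p+q-s-\nu(R),\qquad 0<t<1 .
$$
*In particular, there is either one minimizing geodesic or a continuum of them.*

*Proof.* By (4.2) and Lemma 2.2, each optimal coupling is $C_R$ for a unique $R\in\mathcal R(A,B)$. Conversely, each such $C_R$ is a coupling with the optimal cost. The set $\mathcal R(A,B)$ is an affine section of the ball of contractions. Now apply Theorems 3.2 and 4.1, together with Lemma 2.1. ∎

In the Bures–Wasserstein geometry, the parameter set is a whole ball [13]. Here the strict convexity of $f$ adds linear constraints, which often leave a single point.

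**Corollary 4.3.** *The minimizing geodesic from $A$ to $B$ in $\mathrm{Corr}(m)$ is unique in each of the following cases.*

1. *The range of one endpoint contains the range of the other. This holds if either endpoint is invertible.*
2. *One endpoint has rank one.*
3. *The matrix $B$ lies outside a null subset of $\mathrm{Corr}(m,q)$ that depends on $A$.*

*Moreover, $\mathrm{Corr}(m)$ is uniquely geodesic if and only if $m\le3$.*

*Proof.* In the first case, say $\bar Y=\bar XT$. Then $T^\top M=\bar Y^\top D_*\bar Y\succ0$. So $s=q$, and $\mathcal R(A,B)$ is a point.

In the second case, say $q=1$. The entries of $\bar Y$ are $\pm1$, so the diagonal of $\bar XU\bar Y^\top$ determines $\bar XU$, and hence $U$.

In the third case, let $q\ge2$. We adapt the usual argument that differentiability of the distance implies uniqueness. The function $\phi(Y)=d_m(A,YY^\top)^2$ is Lipschitz and $\mathcal O(q)$-invariant on $\Pi^m\mathbb S^{q-1}$. By Rademacher's theorem, it is differentiable at $\bar Y$ for almost every $B\in\mathrm{Corr}(m,q)$. For an optimal $U$, the function $Y\mapsto F(\bar XUY^\top)$ is smooth near $\bar Y$, majorizes $\phi$ by (4.1), and equals $\phi$ at $\bar Y$. Hence the rows of $\operatorname{grad}\phi(\bar Y)$ are
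$$
-2\omega(\theta_i)\,(U^\top\bar x_i-\cos\theta_i\,\bar y_i).
$$
The angles do not depend on $U$, so these rows determine $\bar XU$, and hence $U$.

For $m\le3$, the first two cases leave only $m=3$ and $p=q=2$. Then $s\ge1$, and $s=2$ gives uniqueness. If $s=1$, the nonzero vectors $\xi=\bar XP_0$ and $\eta=\bar YQ_0$ satisfy $\bar Y^\top D_*\xi=0$ and $\bar X^\top D_*\eta=0$. The factors have no zero rows, so $\xi$ and $\eta$ each have at least two nonzero entries. Thus $\xi_i\eta_i\ne0$ for some $i$, and the $i$-th constraint determines the scalar $R$.

For $m\ge4$, let $v=\cos\varphi\,e_2+\sin\varphi\,e_4$ and take
$$
x_1=x_2=e_1,\qquad y_{1},y_2=\frac{e_1\pm e_2}{\sqrt2},\qquad x_{3},x_4=\frac{e_3\pm v}{\sqrt2},\qquad y_3=y_4=e_3,
$$
with $x_i=y_i=e_i$ for $i\ge5$. The matrices $XX^\top$ and $YY^\top$ do not depend on $\varphi$, and $X^\top DY$ is diagonal with nonnegative entries. So $C=XY^\top$ is optimal for every $\varphi$, while $C_{31}=\frac12\cos\varphi$ varies. ∎

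### 4.3. Ranks of geodesics and dependence on $k$

Let $\kappa(A,B)$ be the least joint rank of an optimal coupling. It is the least interior rank of a minimizing geodesic from $A$ to $B$ in $\mathrm{Corr}(m)$. By (2.1), for $k\ge\max\{p,q\}$,
$$
d_k(A,B)=d_m(A,B)\iff k\ge\kappa(A,B). \tag{4.3}
$$
Call an integer $r$ *admissible* if it satisfies (1.1). The quadratic bound below adapts the extreme-point count of Barvinok [3] and Pataki [10].

**Theorem 4.4.** *Let $1\le p,q\le m$.*

1. *Let $\max\{2,p,q\}\le k\le m$. The interior ranks of minimizing geodesics of $\mathrm{Corr}(m,[k])$ with endpoints of ranks $p,q$ are exactly the integers $r$ with $\max\{p,q\}\le r\le\min\{k,p+q\}$.*
2. *For all $A\in\mathrm{Corr}(m,p)$ and $B\in\mathrm{Corr}(m,q)$, the integer $\kappa(A,B)$ is admissible.*
3. *For every admissible $r$, there is a nonempty open set of pairs in $\mathrm{Corr}(m,p)\times\mathrm{Corr}(m,q)$ whose minimizing geodesics in $\mathrm{Corr}(m)$ all have interior rank $r$.*

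*Proof.* The bounds in the first statement follow from Theorem 3.2 and Lemma 2.1.

For the second statement, let $U$ be an extreme point of the compact convex set of contractions for which $\bar XU\bar Y^\top$ is optimal. Let $r=p+q-\nu(U)$. Separate the unit singular values of $U$ by writing
$$
U=P_1'Q_1'^\top+P_0'R'Q_0'^\top ,
$$
where $(P_1'\ P_0')$ and $(Q_1'\ Q_0')$ are orthogonal, and $R'\in\mathbb R^{(r-q)\times(r-p)}$ has spectral norm less than $1$. For all small $E$, the matrices $U\pm P_0'EQ_0'^\top$ are contractions. They change the diagonal of the coupling by $\pm\Lambda(E)$, where
$$
\Lambda(E)=\operatorname{diag}(\bar XP_0'EQ_0'^\top\bar Y^\top)\in\mathbb R^m .
$$
If $\Lambda(E)=0$, both perturbations are optimal, so $E=0$ by extremality. Thus $\Lambda$ is injective. First-order optimality gives $\sum_i\omega(\theta_i)\Lambda(E)_i=0$ for every $E$, so the image of $\Lambda$ lies in a hyperplane. Hence $(r-p)(r-q)\le m-1$. Also $r\le m$ by Theorem 4.1, so $r$ is admissible. Since $\max\{p,q\}\le\kappa(A,B)\le r$, so is $\kappa(A,B)$.

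The constructions for the first and third statements are given in Appendix A. ∎

By Corollary 4.3, for each $A$ and almost every $B$ of rank $q$, the only minimizing geodesic in $\mathrm{Corr}(m)$ has admissible rank. Thus the ranks that violate the quadratic bound do occur, but only for exceptional endpoints.

**Corollary 4.5.** *Let $1\le\ell\le k_1<k_2\le m$. Then $d_{k_1}=d_{k_2}$ on $\mathrm{Corr}(m,[\ell])$ if and only if*
$$
k_1\ge\ell+\min\{\ell,\lfloor\sqrt{m-1}\rfloor\}.
$$
*Otherwise $d_{k_1}>d_{k_2}$ on a nonempty open subset of $\mathrm{Corr}(m,\ell)^2$.*

*Proof.* Let $p,q\le\ell$. An admissible $r>\ell$ satisfies $r\le2\ell$ and $(r-\ell)^2\le m-1$. So the stated inequality gives $k_1\ge\kappa(A,B)$ for all $A,B\in\mathrm{Corr}(m,[\ell])$, and (4.3) applies.

If the inequality fails, then $r=k_1+1$ is admissible for $p=q=\ell$. On the open set given by Theorem 4.4, (4.3) yields $d_{k_1}>d_m=d_{k_2}$. ∎

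The case $k_1=\ell$ is the non-equality in [6, Proposition 3.6].

### 4.4. Fréchet mean

Formula (4.1) also gives convexity along Euclidean segments. The same route leads to uniqueness of Wasserstein barycenters [1, 4].

**Theorem 4.6.** *The function $d_m^2$ is jointly convex on $\mathrm{Corr}(m)^2$. If $A$ is invertible, $d_m(A,\cdot)^2$ is strictly convex. For $A_1,\dots,A_n\in\mathrm{Corr}(m)$ and $w_1,\dots,w_n>0$, every local minimizer of*
$$
\Psi(Z)=\sum_{j=1}^nw_j\,d_m(A_j,Z)^2
$$
*on $\mathrm{Corr}(m)$ is a global minimizer, and it has rank at least $\max_j\operatorname{rank}A_j$. If some $A_j$ is invertible, the minimizer is unique and invertible.*

*Proof.* Let $C_0,C_1$ be optimal for $(A^0,B^0)$ and $(A^1,B^1)$, and let $0<t<1$. Then $C_t=(1-t)C_0+tC_1$ is a coupling of the corresponding convex combinations $(A^t,B^t)$. Joint convexity follows from (4.1) and the convexity of $F$.

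Suppose that $A^0=A^1=A$ is invertible and that equality holds in the convexity inequality. Then $C_t$ is optimal too. An optimal coupling $C$ of $(A,B)$ has joint rank at most $m$, so its Schur complement $B-C^\top A^{-1}C$ vanishes. Applying this to $C_0$, $C_1$ and $C_t$ gives
$$
0=B^t-C_t^\top A^{-1}C_t=t(1-t)(C_0-C_1)^\top A^{-1}(C_0-C_1).
$$
Hence $C_0=C_1$ and $B^0=B^1$. This proves strict convexity.

A minimizer of $\Psi$ exists by compactness, so only the rank bound remains. Let $X\in\Pi^m\mathbb S^{m-1}$ be a factor of a minimizer. Let $Y^j$ be a factor of $A_j$ registered with $X$, with angles $\theta_i^j<\pi$ and weight matrix $D_j$. Then $X$ minimizes $\sum_jw_jd^\Pi(\cdot,Y^j)^2$, which is smooth near $X$. Therefore
$$
\sum_jw_j\,\omega(\theta_i^j)\,(y_i^j-\cos\theta_i^j\,x_i)=0\qquad\text{for all }i.
$$
If $Xz=0$ for a unit vector $z$, this gives $\sum_jw_jD_jY^jz=0$. Replacing a single $Y^l$ by $Y^l(I-2zz^\top)$ preserves its angles with $X$ and changes the sign of its term. Subtracting the two identities gives $Y^lz=0$. So $\ker X\subseteq\ker Y^l$ for every $l$. ∎

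## 5. Riemannian geometry of $\mathrm{Corr}(m,k)$

In this section, $2\le k\le m$ and $A=XX^\top\in\mathrm{Corr}(m,k)$ with $X\in\Pi^m\mathbb S^{k-1}$. Section 5.1 expresses the certificate of Theorem 4.1 in terms of initial velocities. Section 5.2 applies it to the injectivity radius.

### 5.1. Exponential and logarithmic map

Let $V$ be tangent to $\Pi^m\mathbb S^{k-1}$ at $X$, with $\theta_i=\|v_i\|<\pi$. The rows of $Y=\mathrm{Exp}^\Pi_X(V)$ are $y_i=\cos\theta_i\,x_i+v_i/\omega(\theta_i)$. Hence
$$
X^\top DY=M(V):=X^\top\operatorname{diag}(\theta_i\cot\theta_i)X+X^\top V. \tag{5.1}
$$
This matrix is symmetric exactly when $V\in\mathcal H_X$. Define
$$
\mathcal K_X=\{V\in\mathcal H_X:\ \max_i\|v_i\|<\pi,\ M(V)\succ0\}.
$$

**Proposition 5.1.** *The set $\mathcal K_X$ is an open convex neighborhood of $0$ in $\mathcal H_X$, and $\mathrm{Exp}_A$ maps it diffeomorphically onto an open subset of $\mathrm{Corr}(m,k)$. If $V\in\mathcal K_X$ and $B=\mathrm{Exp}_A(V)$, then $d_k(A,B)=d_m(A,B)=\|V\|_F$, and $t\mapsto\mathrm{Exp}_A(tV)$ is the only minimizing geodesic from $A$ to $B$ for either distance.*

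*Proof.* By Section 2.3, the function $v\mapsto\|v\|\cot\|v\|$ is concave for $\|v\|<\pi$. So $z^\top M(V)z$ is concave in $V$ for every $z$, and $\mathcal K_X$ is convex. It is open, and $M(0)=X^\top X\succ0$.

Let $V\in\mathcal K_X$ and $Y=\mathrm{Exp}_X^\Pi(V)$. By convexity and (5.1), $\mathrm{Exp}^\Pi_X(tV)$ has rank $k$ for $0\le t\le1$, so $\mathrm{Exp}_A(V)$ is defined. The coupling $XY^\top$ is optimal by Theorem 4.1. It is the only optimal coupling by Theorem 4.2, since $s=p=q=k$. Together with Theorem 3.2, this proves the claims about distances and geodesics. It also shows that $B$ determines $XY^\top$, hence $Y$, hence $V$.

Since $\mathcal K_X$ is open, the geodesic remains minimizing slightly beyond $t=1$. A geodesic does not minimize past a conjugate point [7, Chapter 11], so the differential of $\mathrm{Exp}_A$ at $V$ is invertible. Thus $\mathrm{Exp}_A$ is an injective local diffeomorphism on $\mathcal K_X$. ∎

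For $k=m$, this describes the whole manifold.

**Theorem 5.2.** *Let $k=m$. The domain of $\mathrm{Exp}_A$ is exactly $\mathcal K_X$, and $\mathrm{Exp}_A:\mathcal K_X\to\mathrm{Corr}(m,m)$ is a diffeomorphism. Thus any two invertible correlation matrices are joined by exactly one geodesic of $\mathrm{Corr}(m,m)$, and it is minimizing. If $B$ is invertible and $C$ is the solution of (4.1), with angles $\theta_i$, then*
$$
\mathrm{Log}_A(B)=D_*C^\top X^{-\top}-\operatorname{diag}(\theta_i\cot\theta_i)X .
$$

*Proof.* Let $B$ be invertible, and let $Y$ be a factor registered with $X$. By Theorem 4.1, $C=XY^\top$ is optimal and $X^\top D_*Y\succeq0$. This matrix is a product of invertible matrices, so it is positive definite. By (5.1), the row-wise logarithm of $Y$ at $X$ lies in $\mathcal K_X$. This proves surjectivity and the formula.

It remains to show that $\mathrm{Exp}_A(V)$ is undefined for $V\in\mathcal H_X\setminus\mathcal K_X$. Let $t_*\in(0,1]$ be the first time at which $t_*V\notin\mathcal K_X$. For $t<t_*$,
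$$
0<\operatorname{tr}M(tV)=\sum_it\|v_i\|\cot(t\|v_i\|).
$$
Each term is at most $1$, and $\theta\cot\theta\to-\infty$ as $\theta\to\pi$. So $t_*\max_i\|v_i\|<\pi$, and $M(t_*V)$ must be singular. Since $X$ and $D$ are invertible, (5.1) shows that $\mathrm{Exp}^\Pi_X(t_*V)$ is singular. The geodesic therefore leaves $\mathrm{Corr}(m,m)$ at time $t_*\le1$. ∎

With Proposition 3.3, this shows that logarithms on $\mathrm{Corr}(m,k)$ are always unique if and only if $k=m$.

### 5.2. Injectivity radius

Let $\mathrm{inj}(A)$ be the supremum of the radii up to which all geodesics from $A$ exist and are minimizing. Chen showed that its infimum over $A$ is zero [6, Corollary 5.1]. We give a pointwise result, analogous to that of Massart and Absil [8] for covariance matrices. Put
$$
\rho(A)=\min_{\|z\|=1}\Big(\sum_{i=1}^m\arcsin^2\langle x_i,z\rangle\Big)^{1/2}.
$$
The distance from $x_i$ to the equator $z^\perp$ is $|\arcsin\langle x_i,z\rangle|$. So $\rho(A)$ is the distance from $X$ to the factors of rank less than $k$, which is the $d_k$-distance from $A$ to $\mathrm{Corr}(m,[k-1])$.

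**Theorem 5.3.** *For $A\in\mathrm{Corr}(m,k)$,*
$$
\min\{1,\rho(A)\}\le\mathrm{inj}(A)\le\rho(A).
$$
*If $k=m$, then $\mathrm{inj}(A)=\rho(A)$.*

*Proof.* Let $Y$ be a factor of rank less than $k$ that is nearest to $X$. The pair $(X,Y)$ is registered. By Lemma 3.1 and (5.1), the geodesic from $X$ to $Y$ has a horizontal initial velocity. Its projection leaves $\mathrm{Corr}(m,k)$ after length $\rho(A)$, which gives the upper bound.

If $\|V\|_F<\rho(A)$, then $\mathrm{Exp}_A(V)$ is defined. For $k=m$, Theorem 5.2 therefore gives equality.

For general $k$, it suffices to show that $V\in\mathcal K_X$ whenever $V\in\mathcal H_X$ and $\|V\|_F<\min\{1,\rho(A)\}$. Fix a unit vector $z$, and put $\theta_i=\|v_i\|$ and $\alpha_i=\arcsin|\langle x_i,z\rangle|$. Since $v_i\perp x_i$, we have $|\langle v_i,z\rangle|\le\theta_i\cos\alpha_i$. Hence $z^\top M(V)z\ge\sum_ig(\theta_i,\alpha_i)$, where
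$$
g(\theta,\alpha)=\theta\cot\theta\,\sin^2\alpha-\theta\sin\alpha\cos\alpha=\omega(\theta)\sin\alpha\,\sin(\alpha-\theta).
$$
We have $g(\alpha,\alpha)=0$ and $\partial_\theta g(\alpha,\alpha)=-\alpha$. For $\theta,\alpha\in[0,1]$, Section 2.3 gives
$$
\partial_\theta^2g=-\sin^2\alpha\,f''(\cos\theta)\ge-2(1-\cot1)>-1 .
$$
By Taylor's theorem, $g(\theta,\alpha)\ge\frac12(\alpha^2-\theta^2)$ on $[0,1]^2$. For $\theta\le1\le\alpha\le\pi/2$, the product formula gives $g(\theta,\alpha)\ge g(\theta,1)$. Therefore
$$
2z^\top M(V)z\ge\sum_i\min\{1,\alpha_i\}^2-\|V\|_F^2\ge\min\{1,\rho(A)\}^2-\|V\|_F^2>0 .\qquad∎
$$

By this proof and Proposition 5.1, $d_k(A,B)=d_m(A,B)$ whenever $d_k(A,B)<\min\{1,\rho(A)\}$. So the excess that is bounded by a cubic term in [5] vanishes on this ball.

## 6. Conclusion

This paper identifies the minimizing geodesics of $\mathrm{Corr}(m,[k])$ with rank-constrained optimal couplings and determines all their possible ranks. For $k=m$, the rank constraint is redundant. This gives a classification of geodesics, unique logarithms between invertible matrices, and unique means of positively weighted samples that contain an invertible matrix. It also gives the exact value of $k$ at which the distances stabilize on matrices of bounded rank. Some questions remain.

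- When $k<\kappa(A,B)$, Theorem 3.2 describes the geodesics through a nonconvex problem. We do not know their number in general.
- When $k<m$ and $\rho(A)>1$, Theorem 5.3 gives only bounds on the injectivity radius.
- When every sample matrix is singular, the Fréchet means for $d_m$ form a convex set. It would be useful to know when this set is a point.

## Appendix A. Omitted proofs

We complete the proof of Theorem 4.4 by establishing the following statement.

**Proposition A.1.** *Let $\max\{p,q\}\le r\le\min\{m,p+q\}$.*

1. *Some pair of correlation matrices of ranks $p,q$ has an optimal coupling of joint rank $r$.*
2. *If also $(r-p)(r-q)\le m-1$, then on a nonempty open set of such pairs, every optimal coupling has joint rank $r$.*

An optimal coupling of joint rank $r\le k$ is $k$-optimal. So, by Theorem 3.2, this gives the remaining claims of Theorem 4.4.

*Proof.* Put $a=r-q$, $b=r-p$ and $u=p+q-r$. Then
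$$
p=a+u,\qquad q=b+u,\qquad a+b+u=r\le m .
$$

**Step 1: openness.** For the second statement, it suffices to find one pair with
$$
\kappa(A,B)\ge r,\qquad s(A,B)\ge u. \tag{A.1}
$$
Indeed, $d_m$ and $F$ are continuous, so limits of optimal couplings of convergent pairs are optimal. By compactness, $\kappa$ is lower semicontinuous. Since the optimal angles are unique and less than $\pi$, the matrix $D_*$ is continuous in $(A,B)$, so $s$ is lower semicontinuous too. Thus (A.1) is an open condition. It forces every optimal coupling to satisfy
$$
r\le\kappa\le r(C)\le p+q-s\le r .
$$

**Step 2: two degenerate cases.** Suppose $ab=0$, say $r=p\ge q=u$. Take $\bar x_i=e_{\min\{i,p\}}$ and $\bar y_i=e_{\min\{i,q\}}$. The range of $\bar X$ contains that of $\bar Y$, so $s=q$ as in Corollary 4.3. Thus (A.1) holds.

Suppose $a=b=1$ and $u=0$. Take distinct $A,B$ of rank one. A coupling of joint rank one has an angle $\pi$, so it is not optimal. Again (A.1) holds.

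Both statements follow in these cases. From now on, $a,b\ge1$ and $(a,b,u)\ne(1,1,0)$.

**Step 3: balanced lists.** Choose a basis of unit vectors $\xi_1,\dots,\xi_a$ of $\mathbb R^a$ with pairwise inner products $-1/a$. It exists because this Gram matrix is positive definite. The sum $\xi_0=\xi_1+\dots+\xi_a$ is a unit vector. Choose $\eta_1,\dots,\eta_b$ and $\eta_0$ in $\mathbb R^b$ in the same way.

Call a list of pairs of unit vectors $(\xi,\eta)\in\mathbb R^a\times\mathbb R^b$ *balanced* if $\sum\xi\eta^\top=0$. The following lists are balanced:

- $\mathcal L_1$, consisting of $(\xi_i,\eta_0)$ for $1\le i\le a$ and $(\xi_0,-\eta_j)$ for $1\le j\le b$. It has $a+b$ members. Its first components span $\mathbb R^a$, and its second components span $\mathbb R^b$.
- $\mathcal L_2$, consisting of $(\xi_i,\eta_j)$ for all $i,j\ge1$, together with $(\xi_0,-\eta_0)$. It has $ab+1$ members, and its matrices $\xi\eta^\top$ span $\mathbb R^{a\times b}$.

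If $a\ge2$, a list can be lengthened by one. Replace a member $(\xi,\eta)$ by the two pairs $(\frac12\xi\pm\frac{\sqrt3}2\zeta,\eta)$, where $\zeta\perp\xi$ is a unit vector. This preserves balance and the spanning properties. The same can be done if $b\ge2$.

**Step 4: the first statement.** We work in $\mathbb R^r=\mathbb R^a\oplus\mathbb R^b\oplus\mathbb R^u$. If $u=0$, first lengthen $\mathcal L_1$ to $m$ members. Each member $(\xi,\eta)$ gives rows $x_i=(\xi,0,0)$ and $y_i=(0,\eta,0)$. If $u\ge1$, fill the remaining $m-a-b\ge u$ rows with $x_i=y_i=(0,0,w_i)$, where the $w_i$ are unit vectors spanning $\mathbb R^u$.

Then $X$ and $Y$ have ranks $p$ and $q$, and $r(XY^\top)=r$. The rows from the list all have weight $\pi/2$, so balance gives
$$
X^\top DY=0\oplus0\oplus\sum_i w_iw_i^\top\succeq0 .
$$
By Theorem 4.1, $XY^\top$ is optimal. This proves the first statement.

This example has $s=u$. If $a=b=1$, the parameter $R$ of Theorem 4.2 is a scalar, and the constraint $(C_R)_{11}=0$ reads $R=0$. So (A.1) holds, and the second statement is proved in this case too.

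**Step 5: the second statement when $\max\{a,b\}\ge2$.** Since $ab+1\le m$, we can lengthen $\mathcal L_2$ to $m$ members. Its components are the rows of matrices $X^0\in\Pi^m\mathbb S^{a-1}$ and $Y^0\in\Pi^m\mathbb S^{b-1}$ of full column rank, and
$$
X^{0\top}Y^0=0,\qquad R\mapsto\operatorname{diag}(X^0RY^{0\top})\ \text{ is injective}. \tag{A.2}
$$
If $u=0$, take $\bar X=X^0$ and $\bar Y=Y^0$. By (4.2), $U=0$ is optimal. It is the only optimal contraction by (A.2) and the uniqueness of the angles. So (A.1) holds.

Let $u\ge1$. Since $a+b+u\le m$, there is $W\in\mathbb R^{m\times u}$ with orthonormal columns that are orthogonal to the columns of $X^0$ and $Y^0$. For small $\varepsilon>0$, put
$$
N=\operatorname{diag}\Big(\sqrt{1-\varepsilon^2\|w_i\|^2}\Big),\qquad \bar X=(NX^0\ \ \varepsilon W),\qquad \bar Y=(NY^0\ \ \varepsilon W).
$$
These matrices have unit rows and ranks $p,q$. The matrix $\bar X^\top D_*\bar Y$ contains the invertible block $\varepsilon^2W^\top D_*W$, so $s\ge u$.

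It remains to show that every optimal contraction $U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}$ has $\nu(U)\le u$ when $\varepsilon$ is small. The constants below depend only on $X^0$, $Y^0$ and $W$. Let $c=\operatorname{diag}(\bar XU\bar Y^\top)$. Since $N=I+O(\varepsilon^2)$,
$$
\bar X^\top\bar Y=\begin{pmatrix}O(\varepsilon^2)&O(\varepsilon^3)\\O(\varepsilon^3)&\varepsilon^2I_u\end{pmatrix}.
$$
Therefore
$$
\sum_ic_i=\langle\bar X^\top\bar Y,U\rangle=\varepsilon^2\operatorname{tr}U_{22}+O(\varepsilon^2\|U_{11}\|_F+\varepsilon^3).
$$
By Section 2.3, $f(c_i)\ge\pi^2/4-\pi c_i+c_i^2/3$. The competitor $0\oplus I_u$ has cost $m\pi^2/4-\pi u\varepsilon^2+O(\varepsilon^4)$. Comparing the two costs gives
$$
\tfrac13\|c\|^2+\pi\varepsilon^2(u-\operatorname{tr}U_{22})\le O(\varepsilon^2\|U_{11}\|_F+\varepsilon^3). \tag{A.3}
$$
Both terms on the left are nonnegative, so $c=O(\varepsilon)$. Since $c=\operatorname{diag}(X^0U_{11}Y^{0\top})+O(\varepsilon)$, property (A.2) gives $U_{11}=O(\varepsilon)$. Substituting this into (A.3) gives $u-\operatorname{tr}U_{22}=O(\varepsilon)$.

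The only contraction with $U_{11}=0$ and $\operatorname{tr}U_{22}=u$ is $0\oplus I_u$. By compactness, the optimal contractions converge to it uniformly as $\varepsilon\to0$. For small $\varepsilon$, each of them therefore has at most $u$ unit singular values. By Lemma 2.1, $\kappa\ge p+q-u=r$, and (A.1) holds. ∎
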